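\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\lr}{\langle\,}
\newcommand{\rr}{\,\rangle}
\newcommand{\move}{\xrightarrow{\text{move}}}
\newcommand{\create}[1]{\xrightarrow{\text{create}\,#1}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\qstop}{q_{\mathrm{stop}}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\by}[1]{\xrightarrow{(#1)}}

\title{A Simple Undecidability Proof for Safety Connectivity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a safety connectivity game, ``Destructor'' deletes nodes of a network,
while ``Constructor'' tries to keep the network connected by applying rules
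from a given finite set. Gr\"uner, Radmacher, and Thomas showed that the winner
cannot be computed when Constructor may create weak nodes, move strong nodes,
and relabel nodes. We give a simpler proof by a reduction from two-counter
machines. The simulation is deterministic, and a single threat dictates
Destructor's reply to each of its steps. No relabeling rules are needed. Hence
the problem is undecidable already for weak creation and movement rules, a case
listed as open in their 2011 paper.
\end{abstract}

\section{Introduction and Motivation}

A communication network that suffers from faults and has limited means of
repair can be viewed as a game. In the \emph{connectivity games} of Gr\"uner,
Radmacher, and Thomas~\cite{GRT11}, the faults are chosen by a player called
\emph{Destructor}, who deletes one node per turn. A few \emph{strong} nodes are
immune to deletion. His opponent \emph{Constructor} can shift strongness along
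edges, attach new nodes to strong ones, and change labels, as far as a finite
set of rules permits. The \emph{dynamic safety problem} asks whether she can
keep the network connected forever.

This problem is undecidable for games with weak creation, movement, and
relabeling rules~\cite[Theorem~3.1]{GRT11}. A reduction from a halting problem
has to control both players. Constructor must not be able to play forever
without advancing the computation, and Destructor must be kept busy for as long
as the computation lasts. The proof in~\cite{GRT11} slides a window of two
strong nodes along the tape of a Turing machine. It needs a four-step protocol
with phase symbols for each direction of the window, and a separate rule for
extending the tape. Destructor is kept busy in two different ways: transitions
create connecting nodes, while shifts and extensions are guarded by a double
relabeling rule that detects three consecutive active tape cells.

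Our proof stores two counters in two trees, each containing a single strong
node. At any time at most one simulation step is possible. Each step leaves a
weak node next to one of these strong nodes, and Destructor has to delete it at
once, always for the same reason. The nodes of the trees are attached to two
\emph{poles}, alternating with their depth, so \emph{any two adjacent active
tree nodes form a path between the poles}. If Destructor leaves such a path
intact, Constructor can afford to abandon the simulation, and she wins.

Thus the connectivity condition itself notices an omitted deletion, and
relabeling rules are not needed. We obtain undecidability for weak creation and
movement rules alone. This contains the theorem of~\cite{GRT11} and answers the
question marked as open in Table~1 of that paper.

Section~\ref{sect:model} recalls the model, Section~\ref{sect:proof} contains
the proof, and Section~\ref{sect:perspectives} lists some remaining questions.

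\paragraph{Related Work.}
The model goes back to Radmacher and Thomas~\cite{RT07}, who proved
undecidability for a reachability objective. It was inspired by van Benthem's
sabotage games~\cite{Ben05}. The closest work to ours is~\cite{GRT11}. We use
none of its results, but we borrow several of its ideas: running a machine by
means of the label changes in creation rules, keeping two distinguished strong
nodes $\top$ and~$\bot$ connected, and punishing Destructor with a strong node
labeled~$!$ that enables an endless supply of connecting nodes. Our
rule~(E2) is taken from there unchanged. Representing a counter by a position
on a path is a standard device. The new ingredients are the alternating
attachment to the poles, the test based on it, and the deterministic simulation
with one strong node per counter.

The work~\cite{GRT11} has a journal version~\cite{GRT13}, and these games are
also treated in Radmacher's thesis~\cite{Rad12}. We were not able to consult the
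full text of either, so our comparisons refer to~\cite{GRT11}.

\section{Dynamic Networks and Games}\label{sect:model}

We use the model of~\cite{GRT11}. A \emph{network} is a finite undirected graph
with labeled nodes, a set~$A$ of \emph{active} nodes, and a set
$S\subseteq A$ of \emph{strong} nodes. The nodes in $A\setminus S$ are
\emph{weak}. The nodes outside~$A$ are \emph{deleted}; they keep their labels
and edges. The network is \emph{connected} if the subgraph induced by~$A$ is
connected.

A \emph{game} $\cG=(G,R)$ is given by a connected initial network~$G$ and a
finite set~$R$ of rules. The players alternate, beginning with Destructor, and
either of them may skip a turn. A move of Destructor deletes one weak node. A
move of Constructor applies one rule of~$R$. We need two types of rules.
\begin{description}
\item[Movement rule $\lr a\move b\rr$.]
Constructor picks a strong node~$u$ labeled~$a$ and a neighbor $v\notin S$
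labeled~$b$, which may be weak or deleted. Then $u$ becomes weak, and $v$
becomes active and strong. No label changes.
\item[Weak creation rule $\lr a_1,\dots,a_n\create{b}a_1',\dots,a_n'\rr$.]
Constructor picks distinct strong nodes $u_1,\dots,u_n$, not necessarily
adjacent, with labels $a_1,\dots,a_n$. A new weak node labeled~$b$ is added,
whose neighbors are $u_1,\dots,u_n$, and each $u_j$ receives the label~$a_j'$.
\end{description}
The full model also has rules that create strong nodes and \emph{relabeling
rules}, which rewrite the labels of adjacent active nodes. Neither type occurs
in our games.

Constructor wins a play if the network is connected after every move of either
player; otherwise Destructor wins it. A player \emph{wins~$\cG$} if that player
has a strategy that wins all plays. The \emph{dynamic safety problem} is to
decide, given~$\cG$, whether Constructor wins~$\cG$.

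\section{Undecidability of Safety Connectivity Games}\label{sect:proof}

\begin{theorem}\label{thm:main}
The dynamic safety problem is undecidable, even for games that have only weak
creation and movement rules.
\end{theorem}

A \emph{two-counter machine}~$M$ has a finite state set~$Q$, an initial
state~$q_0$, a stop state~$\qstop$, and two counters with values in~$\mathbb N$.
Every state $p\neq\qstop$ has exactly one instruction, of one of two forms:
\begin{itemize}
\item $\inc(i,q)$: increment counter~$i$ and go to state~$q$;
\item $\dec(i,q,r)$: if counter~$i$ is positive, decrement it and go to~$q$;
otherwise go to~$r$.
\end{itemize}
It is undecidable whether a given $M$ \emph{halts}, that is, reaches~$\qstop$
from the configuration $(q_0,0,0)$~\cite[Chapter~14]{Min67}. This is the only
result we use. From~$M$ we construct a game~$\cG_M$ that Constructor wins iff
$M$ does not halt.

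\paragraph{The Network.}
Let $Q'=\{p' : p\in Q\}$ be a disjoint copy of~$Q$. The labels are the elements
of $Q\cup Q'$, the four symbols $\top$, $\bot$, $!$, $+$, and the triples
\[
(x,i,s)\in\{0,1,\nu,\dagger\}\times\{1,2\}\times\{\top,\bot\}.
\]
A node labeled $(x,i,s)$ is a \emph{cell} of counter~$i$ with \emph{mark}~$x$
and \emph{pole}~$s$. The marks $\nu$ and~$\dagger$ stand for ``new'' and
``discarded''. We write $\bar s$ for the pole other than~$s$.

Figure~\ref{fig:initial} shows the initial network. All of its nine nodes are
active.
\begin{itemize}
\item The strong nodes are the \emph{control node}~$c$ labeled~$q_0$, the two
\emph{poles} $\top$ and~$\bot$, labeled by their names, and two cells $u_1,u_2$,
where $u_i$ is labeled $(0,i,\bot)$.
\item The weak nodes are a cell~$w$ labeled $(\dagger,1,\top)$, two
\emph{gates} $g_1,g_2$ labeled~$!$, and a node~$t$ labeled~$+$.
\item The node~$c$ is adjacent to all other nodes except~$t$. Each cell is
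adjacent to its pole, each gate is adjacent to $\bot$ and~$t$, and $w$ is
adjacent to~$u_1$.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[semithick,
  wk/.style={circle,draw,minimum size=7mm,inner sep=0pt},
  st/.style={wk,ultra thick}]
\node[st] (top) at (0,0)      {$\top$};
\node[wk] (w)   at (1.6,0)    {$w$};
\node[st] (u1)  at (3.2,0)    {$u_1$};
\node[st] (u2)  at (3.2,-1.1) {$u_2$};
\node[st] (bot) at (4.8,0)    {$\bot$};
\node[wk] (g1)  at (6.4,0)    {$g_1$};
\node[wk] (g2)  at (6.4,-1.1) {$g_2$};
\node[wk] (t)   at (8.2,-0.55){$t$};
\node[st] (c)   at (3.2,1.5)  {$c$};
\draw (top)--(w) (w)--(u1) (u1)--(bot) (u2)--(bot)
      (bot)--(g1) (bot)--(g2) (g1)--(t) (g2)--(t);
\draw[dotted,rounded corners] (-0.6,-1.7) rectangle (7.0,0.6);
\draw[double] (c)--(3.2,0.6);
\end{tikzpicture}
\caption{The initial network. Strong nodes are drawn bold, and $c$ is adjacent
to every node inside the dotted frame.}
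\label{fig:initial}
\end{figure}

\paragraph{The Rules.}
We write $[\,p,x\Rightarrow q,y,z\,]_i$ for the two creation rules
\[
\lr p,\ (x,i,s),\ \bar s\ \create{(z,i,\bar s)}\ q,\ (y,i,s),\ \bar s\rr,
\qquad s\in\{\top,\bot\}.
\]
They change the control label from $p$ to~$q$, change the mark of a strong cell
of counter~$i$ from $x$ to~$y$, and give that cell a child with mark~$z$ and the
opposite pole. The \emph{simulation rules} are the following, where $d$ ranges
over $\{0,1\}$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}lll@{}}
For $p$ with $\inc(i,q)$:
 & (1) $[\,p,d\Rightarrow p',d,\nu\,]_i$
 & (2) $[\,p',\nu\Rightarrow q,1,\dagger\,]_i$\\
For $p$ with $\dec(i,q,r)$:
 & (3) $[\,p,1\Rightarrow p',\dagger,\dagger\,]_i$
 & (4) $[\,p',d\Rightarrow q,d,\dagger\,]_i$\\
 & (5) $[\,p,0\Rightarrow r,0,\dagger\,]_i$ &\\
For all $i$ and $s$:
 & (6) $\lr(d,i,s)\move(\nu,i,\bar s)\rr$
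 & (7) $\lr(\dagger,i,s)\move(d,i,\bar s)\rr$
\end{tabular}
\end{center}
An application of one of them is a \emph{step}. The remaining rules are
\[
\text{(E1)}\ \ \lr a\move{!}\rr\ \text{ for } a\in Q\cup Q',
\qquad\qquad
\text{(E2)}\ \ \lr {!},\top,\bot\create{+}{!},\top,\bot\rr .
\]
Constructor \emph{escapes} when she applies~(E1), which shifts the strongness
of~$c$ to a gate. Rule~(E2) is not applicable before that.

Until she escapes, the following two facts hold. They are read off from the
initial network and the form of the simulation rules.
\begin{enumerate}
\item[(a)] The cells, including the deleted ones, induce a forest of two trees
$T_1,T_2$ with roots $u_1,u_2$, where $T_i$ consists of the cells of
counter~$i$. Adjacent cells have opposite poles. Outside its tree, a cell is
adjacent exactly to~$c$ and to its pole. The strong nodes are~$c$, the poles,
and one cell in each tree, called its \emph{head}.
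\item[(b)] Each step makes exactly one node weak, namely the cell that it
creates or vacates. This cell is adjacent to a head, and we call it the
\emph{spare}. Before the first step, the spare is~$w$.
\end{enumerate}

\paragraph{The Simulation.}
Deletions change neither edges nor labels nor strong nodes, so they have no
influence on which steps are possible. We can therefore study the steps without
regard to Destructor.

\begin{lemma}\label{lem:sim}
There is a unique maximal sequence of steps from the initial network. It is
infinite iff $M$ does not halt.
\end{lemma}

\begin{proof}
A network \emph{represents} the configuration $(p,n_1,n_2)$ if $c$ is
labeled~$p$ and, in each~$T_i$, the path from the root to the head carries the
marks $01^{n_i}$ while all other cells are marked~$\dagger$. The initial network
represents $(q_0,0,0)$.

Consider a network that represents $(p,n_1,n_2)$. Neither head can move, since
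no cell is marked~$\nu$ and no head is marked~$\dagger$. So if $p=\qstop$, no
step is possible. Otherwise the instruction of~$p$ concerns some counter~$i$,
and the steps continue as shown below. We display the label of~$c$ and the marks
along a path from the root of~$T_i$, with the head underlined. Here $\alpha$ is
a possibly empty word, and all cells of~$T_i$ that are not displayed are
marked~$\dagger$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{llclclcl}
\inc(i,q): &
(p,\alpha\ul{d}) &\by1& (p',\alpha\ul{d}\nu) &\by6&
(p',\alpha d\ul{\nu}) &\by2& (q,\alpha d\ul{1})\\
\dec(i,q,r),\ n_i>0: &
(p,\alpha d\ul{1}) &\by3& (p',\alpha d\ul{\dagger}) &\by7&
(p',\alpha\ul{d}) &\by4& (q,\alpha\ul{d})\\
\dec(i,q,r),\ n_i=0: &
(p,\ul{0}) &\by5& (r,\ul{0})
\end{array}
\]
Each of these steps is the only possible one. The other tree does not change,
so its head stays unable to move. Just before~(6) or~(7), the mark of the head
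of~$T_i$ does not match the creation rules for~$p'$, and this head has exactly
one admissible target: its child marked~$\nu$, or its parent, respectively.
Just before each of the other steps it cannot move, and the labels of~$c$ and
of the head select exactly one creation rule.

Each row ends in a network that represents the successor configuration of~$M$.
The lemma follows by induction.
\end{proof}

\paragraph{The Winning Strategies.}
We now show that Constructor wins exactly if this sequence is infinite.

\begin{lemma}\label{lem:constructor}
If the sequence of steps is infinite, Constructor wins~$\cG_M$.
\end{lemma}

\begin{proof}
Whenever Destructor deletes the spare, Constructor performs the next step. While
this goes on, and also right after his first move of any other kind, at least
one gate is active. The network is then connected, because the strong node~$c$
is adjacent to all other nodes except~$t$, and $t$ is adjacent to both gates.

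Suppose that at some turn he skips or deletes a node other than the spare.
Constructor then escapes to~$g_1$, restoring it if necessary, and applies~(E2)
in all later turns. From now on $g_1$, $\bot$, and~$\top$ are strong, every
other node is adjacent to one of them, and $g_1$ is adjacent to~$\bot$. So the
network is connected whenever an active path joins the poles.

Right after the escape there are two internally disjoint such paths. One passes
through~$c$. The other passes through the spare and the adjacent head, which
have opposite poles by~(a). A deletion destroys at most one of two such paths,
and~(E2) then supplies a second one again, through a new node. Hence the poles
are never separated.
\end{proof}

\begin{lemma}\label{lem:destructor}
If the sequence of steps is finite, Destructor wins~$\cG_M$.
\end{lemma}

\begin{proof}
Destructor deletes~$c$ if it is weak; failing that, a weak cell; failing that, a
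weak gate. If there is no such node, he skips. By~(b), until Constructor
escapes, the two heads are the only active cells whenever it is her turn.

If she escapes, he deletes~$c$. Now every active neighbor of~$\top$ is a head.
The heads lie in different trees, so by~(a) the only active neighbor of a head
is its pole. Thus $\top$ is separated from~$\bot$.

If she never escapes, she performs finitely many steps and skips from then on.
Destructor then deletes both gates. This isolates~$t$, which he never deletes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The game~$\cG_M$ is computable from~$M$ and has only weak creation and movement
rules. By Lemmas~\ref{lem:sim}--\ref{lem:destructor}, Constructor wins~$\cG_M$
iff $M$ does not halt.
\end{proof}

\section{Perspectives}\label{sect:perspectives}

The reduction uses the same nine-node initial network for every machine, up to
the name of~$q_0$. Only the labels available and the rules depend on~$M$. We
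close with two questions about how much further the games can be restricted.
\begin{enumerate}
\item Our games have five strong nodes, whereas the reduction in~\cite{GRT11}
has four and uses relabeling rules. What is the least number of strong nodes for
which the problem is undecidable with weak creation and movement rules alone?
\item Each of our creation rules involves three strong nodes, and these need not
be pairwise adjacent. Does the problem for weak creation and movement rules
remain undecidable if a creation rule may involve at most two strong nodes, or
only pairwise adjacent ones?
\end{enumerate}

\end{document}
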